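# Polynomial-Time Inference over All Clusterings for Sufficiently Repulsive Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster trellis gives exact inference in a distribution over the clusterings of $N$ elements, at exponential cost. We show that approximate inference takes polynomial time under one condition on the energy: splitting any cluster in two multiplies the energy of a clustering by at least $\theta$, where $\theta\ge 200\lceil 2\log_2N\rceil^2$. The Gibbs sampler, started from singletons, then converges in $\tilde O(N^4)$ steps. The partition function and every cluster marginal have fully polynomial randomized approximation schemes.

With a weight $\theta$ per cluster, the result covers $K$-means, $K$-median and every other superadditive cost, on every dataset and at every temperature. For correlation clustering with nonpositive affinities, $\theta\ge200\lceil 2\log_2N\rceil$ suffices. For bounded cluster sizes a constant $\theta$ suffices, while a sufficiently small constant makes the problem NP-hard. The earlier general criteria we know of need $\theta$ polynomial in $N$, even for clusters of size three.

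## 1 Introduction

A distribution over clusterings records which groupings of a dataset are plausible and which are in doubt. Using one requires samples, marginals and a normalizing constant. Greenberg et al. [11] compute the partition function and marginals exactly with the *cluster trellis*, which has a vertex for every nonempty subset of the data. For larger datasets they propose a *sparse trellis*, which keeps only some of the subsets. This leaves open when inference in the full distribution is possible in polynomial time with a guarantee on the error.

We give such a guarantee for energies under which every split of a cluster gains a polylogarithmic factor. Nothing is assumed about dimension, separation, temperature or the number of neighbors of an element. These distributions can be very spread out. For some of them, every sparse trellis of polynomial size misses all but an $N^{-\Omega(N)}$ fraction of the probability.

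The proof uses the observation behind the trellis: after some clusters are fixed, the distribution of the rest depends only on their *union*. The trellis uses this to share computation. We use it to rule out strong correlations. Roughly, a strong correlation would make the effect of deleting a set of elements nearly additive over those elements. But an additive score takes the same value on every clustering, so it cannot carry a correlation.

The result is asymptotic, and its constants are not optimized. It does not cover $\theta=1$, or energies that reward a merge.

## 2 Repulsive Clustering Distributions

**Definition 1 (Energy-based clustering [11]).** Let $D$ be a dataset of $N\ge2$ elements. An *energy* assigns a number $E(C)\ge0$ to each nonempty $C\subseteq D$, with $E(\{x\})>0$ for all $x$. For a clustering (set partition) $\mathcal C$ of $S\subseteq D$, put
$$E(\mathcal C)=\prod_{C\in\mathcal C}E(C),\qquad Z(S)=\sum_{\mathcal C}E(\mathcal C),\qquad P_S(\mathcal C)=\frac{E(\mathcal C)}{Z(S)},$$
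with $Z(\emptyset)=1$. A cluster or clustering is *feasible* if its energy is positive.

**Definition 2 (Repulsion).** For $\theta>0$, an energy is *$\theta$-repulsive* if
$$\theta\,E(A\cup B)\le E(A)E(B)\quad\text{for all disjoint nonempty }A,B.\tag{1}$$
It is *strongly $\theta$-repulsive* if, in addition,
$$E(\{x\})\,E(A\cup B)\le E(A)E(B)\quad\text{whenever }A\cap B=\{x\}.\tag{2}$$

By (1), nonempty subsets of feasible clusters are feasible. The main example is $E(C)=\theta e^{-\beta\,\mathrm{cost}(C)}$, where $\beta>0$ and $\mathrm{cost}(A\cup B)\ge \mathrm{cost}(A)+\mathrm{cost}(B)$ for disjoint $A,B$. Appendix B works through several cases.

The most likely clustering for $\theta>1$ consists of singletons. It can be far from typical, because larger clusters are much more numerous. Even the simplest repulsive energy defeats sparse trellises.

**Fact 1.** *Let $E\equiv\theta$ with $1\le\theta\le N^{o(1)}$, and fix $c\ge1$. The clusterings that can be formed from any family of at most $N^c$ clusters have total probability at most $N^{-(1/(c+1)-o(1))N}$.*

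All proofs are in the Appendix.

## 3 Inference Without a Trellis

We write $B+x$ for $B\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. Running times count arithmetic operations and evaluations of $E$.

### 3.1 Sampling a Clustering

Algorithm 1 is the usual Gibbs sampler.

> **Algorithm 1** SampleClustering$(E,D,t)$
>
> 1. Let $\mathcal C$ be the clustering of $D$ into singletons.
> 2. Repeat $t$ times:
>    - Pick $x\in D$ uniformly and delete it from $\mathcal C$.
>    - Give each remaining cluster $B$ the weight $E(B+x)/E(B)$, and give a new cluster the weight $E(\{x\})$.
>    - Insert $x$ with probabilities proportional to these weights.
> 3. Return $\mathcal C$.

**Theorem 1.** *Let $k$ be the smaller of $\lceil2\log_2N\rceil$ and the largest size of a feasible cluster, raised to $2$ if necessary. Suppose that either*

- *$E$ is $\theta$-repulsive with $\theta\ge200k^2$, and put $\ell=k$; or*
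- *$E$ is strongly $\theta$-repulsive with $\theta\ge200k$, and put $\ell=1$.*

*Then the Gibbs sampler on feasible clusterings has spectral gap at least $1/T$, where*
$$T=56\,k\ell\,N^3(1+\ln N).$$
*For $0<\varepsilon<1$ and $t\ge T\,(N\ln N+\ln(1/\varepsilon))$, the output of Algorithm 1 is within total variation distance $\varepsilon$ of $P_D$.*

The theorem concerns the full distribution $P_D$, including any clusters larger than $k$.

### 3.2 Approximating the Partition Function and Marginals

**Fact 2.** *Under the hypotheses of Theorem 1, each of the following can be estimated with probability at least $1-\delta$, in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$:*

- *the partition function $Z(D)$, to relative error $\varepsilon$;*
- *the marginal probability of any given cluster, to relative error $\varepsilon$;*
- *the probabilities that two elements share a cluster, for all pairs at once, to additive error $\varepsilon$.*

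### 3.3 Weak Repulsion Is Not Enough

**Fact 3.** *There is a constant $\theta_0>0$ with the following property. Fix a rational $0<\theta\le\theta_0$, and consider strongly $\theta$-repulsive energies whose feasible clusters have at most four elements. Unless $\mathrm{NP}=\mathrm{RP}$, they admit neither a polynomial-time sampler with total variation error $1/4$ nor a fully polynomial randomized approximation scheme (FPRAS) for $Z(D)$.*

For each fixed size bound of at least four, the threshold in Theorem 1 is therefore optimal up to a constant factor, unless $\mathrm{NP}=\mathrm{RP}$.

## 4 Analysis of the Sampler

Throughout this section and its proofs, $k\ge2$ is an integer and **every feasible cluster has at most $k$ elements**. The proof of Theorem 1 removes this restriction. Either $E$ is $\theta$-repulsive and $\ell=k$, or it is strongly $\theta$-repulsive and $\ell=1$. In both cases $\theta\ge200k\ell$.

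Decreasing $\theta$ preserves (1). Multiplying $E(C)$ by $\prod_{x\in C}\lambda_x$, with all $\lambda_x>0$, preserves (1), (2) and every $P_S$. We may therefore assume
$$\theta=200k\ell,\qquad E(\{x\})=\theta\ \text{ for all }x.\tag{3}$$

Fix $S\subseteq D$ with $|S|=n$. Functions and sums are restricted to feasible clusters and clusterings. Let $p(C)$ be the probability that $C\in\mathcal C$ under $P_S$. For disjoint $C,C'$, let $p(C,C')$ be the probability that both occur. Sums over $(C,C')$ and $\{C,C'\}$ run over ordered and unordered disjoint pairs, respectively.

For functions on clusters, put
$$\langle g,h\rangle=\sum_Cp(C)g(C)h(C),\qquad F_g(\mathcal C)=\sum_{C\in\mathcal C}g(C).$$
A function $\phi$ is *additive* if $\phi(C)=\sum_{x\in C}\phi_x$. In that case $F_\phi$ is constant. Let $\operatorname{dist}(h)$ be the minimum of $\|h-\phi\|$ over additive $\phi$.

Let $\kappa(S)$ be the least nonnegative number such that $\operatorname{Var}F_g\le\kappa(S)\|g\|^2$ for every $g$.

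### 4.1 Revealing a Cluster

For a function $f$ on clusterings of $S$, define the effect of one cluster and the interaction of two:
$$G(C)=\mathbb E[f\mid C]-\mathbb Ef,\qquad J(C,C')=\mathbb E[f\mid C,C']-\mathbb Ef-G(C)-G(C').$$
Conditioning on $C$ means conditioning on $C\in\mathcal C$. Put
$$U(f)=\|G\|^2,\qquad H(f)=\sum_{(C,C')}|C|\,p(C,C')\,J(C,C')^2 .$$

We have $\operatorname{Cov}(f,F_g)=\langle G,g\rangle$. It follows that $G$ is orthogonal to all additive functions. It also follows that the map taking $g$ to the function $G$ of $F_g$ is self-adjoint and positive semidefinite, with norm $\kappa(S)$. We call this map the *covariance operator*.

Given $C\in\mathcal C$, the remaining clusters have law $P_{S\setminus C}$. Let $f^C(\mathcal C')=f(\mathcal C'\cup\{C\})$. Quantities attached to $f^C$ are computed under $P_{S\setminus C}$.

**Fact 4.** *For every $f$,*
$$\sum_C|C|\,p(C)\,U(f^C)\ \ge\ \big(n-2k\,\kappa(S)\big)U(f)+H(f).$$

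We will use $H(f)$ to pay for the loss $2k\kappa(S)U(f)$.

### 4.2 Moving an Element

For a function $h$ on clusters, put $\psi_x(B)=h(B+x)-h(B)-h(\{x\})$. Also put
$$a_x(B)=\frac{E(B+x)}{E(B)}\in[0,1],\qquad \omega_x(B,B')=\min\{p(B+x,B'),\ p(B,B'+x)\}.$$
Two sums measure how much $F_h$ changes when one element moves:
$$\Lambda_1(h)=\sum_x\sum_Bp(B,\{x\})\min\{1,n\,a_x(B)\}\,\psi_x(B)^2,$$
$$\Lambda_2(h)=\sum_x\sum_{\{B,B'\}}\omega_x(B,B')\big(\psi_x(B)-\psi_x(B')\big)^2 .$$
Here $B,B'\subseteq S-x$ are nonempty, and $B+x$ and $B'+x$ are feasible.

A function that changes little under these moves is close to additive.

**Fact 5.** *If $\kappa(S-x)\le2$ for all $x\in S$, then for every $h$,*
$$\theta\,\operatorname{dist}(h)^2\le\ell\,\big(4\Lambda_1(h)+2\Lambda_2(h)\big).$$

The corresponding sums for $J$ are controlled by $H$.

**Fact 6.** *For every $f$,*
$$\sum_x\sum_Bp(B,\{x\})J(B,\{x\})^2\le H(f),$$
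$$\sum_x\sum_{\{B,B'\}}\omega_x(B,B')\big(J(B,B'+x)-J(B+x,B')\big)^2\le2H(f).$$

### 4.3 Bounding Covariances

Suppose the covariance operator has top eigenvalue $2$, with eigenvector $g$. Then $g$ is orthogonal to the additive functions, so by Fact 5 it changes substantially when elements move. Moving an element between two clusters preserves their union, and this forces $H(F_g)$ to be large. Fact 4 then produces a smaller dataset with $\kappa>2$. Induction and a continuity argument give the following bound.

**Theorem 2.** *Under the assumptions of this section, $\kappa(S)\le2$ for every $S\subseteq D$. That is, for every $g$,*
$$\operatorname{Var}\Big(\sum_{C\in\mathcal C}g(C)\Big)\le2\sum_Cp(C)g(C)^2 .$$

### 4.4 From Covariances to Mixing

Write $\mathcal C\sim_x\mathcal C'$ if the two clusterings are distinct and agree after $x$ is deleted. Define
$$Q(f)=\sum_{x\in S}\ \sum_{\{\mathcal C,\mathcal C'\}:\ \mathcal C\sim_x\mathcal C'}\min\{P_S(\mathcal C),P_S(\mathcal C')\}\big(f(\mathcal C)-f(\mathcal C')\big)^2 .$$
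A second use of Facts 4–6, now for arbitrary $f$, gives a Poincaré inequality.

**Fact 7.** *Under the assumptions of this section, $\operatorname{Var}f\le12\,k\ell\,N(1+\ln N)\,Q(f)$ for every $S$ and $f$.*

## 5 Related Work

**Exact inference.** The trellis algorithm of [11] takes $O(3^N)$ operations. Fast subset convolution [5] reduces this to $2^N\mathrm{poly}(N)$, and Kohonen and Corander [14] applied subset convolution to clustering posteriors. These methods allow arbitrary energies.

**Matchings.** When clusters have at most two elements, $P_D$ is a monomer–dimer distribution, for which Jerrum and Sinclair [12] give an FPRAS at every fixed activity. Chen, Chen and Zhang [9] prove a degree-independent covariance bound for that model. Theirs is the closest analogue of Theorem 2 that we know of. Both proofs rely on alternating paths in graphs.

**Larger clusters.** In general, the nonsingleton clusters form a hypergraph matching. When $E$ takes only the values $0$ and $\theta$, a feasible cluster $C$ has activity $\theta^{1-|C|}$. The known criteria depend on degrees or overlaps:

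- Song, Yin and Zhao [18] reach the uniqueness threshold, which is inversely proportional to the degree. When all triples are feasible, this corresponds to $\theta=\Omega(N)$.
- The zero-free regions used by Regts [17] to approximate clique-partition polynomials also depend on the maximum degree.
- Chen et al. [8] go beyond uniqueness, to activities below $1/(-\lambda_{\min}-1)$, where $\lambda_{\min}$ is the least eigenvalue of the graph joining overlapping clusters. This is degree-independent when clusters share at most one element. For all triples, however, $\lambda_{\min}=-(N-4)$, and the criterion needs $\theta=\Omega(\sqrt N)$.

For clusters of size at most three, Theorem 1 covers these energies with $\theta=600$, whatever the overlaps.

**Techniques.** Bounding a covariance through those of conditioned distributions is Oppenheim's trickle-down method [16], developed further in [1, 8]. Theorem 2 is a form of spectral independence [2]. The induction in Fact 7 follows the pattern of Carlen, Carvalho and Loss [6], and our path arguments are multicommodity flows in the sense of [19]. To our knowledge, the new step is to keep the term $H$ and bound it from below by comparing different clusterings of the same set.

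## 6 Conclusion

A polylogarithmic gain from every split is enough for polynomial-time sampling and approximate inference over all clusterings. For unbounded cluster sizes, a gap remains between this bound and the constant in Fact 3. We conjecture that an absolute constant suffices. The case $\theta=1$ is also left open. It includes correlation clustering with arbitrary nonpositive affinities, and the graphical Bell number [10].

## A Notation

| Symbol | Description |
|---|---|
| $D$, $S$ | the dataset, of size $N$, and a subset, of size $n$ |
| $E$, $Z(S)$, $P_S$ | energy, partition function, distribution |
| $\theta$, $k$, $\ell$ | gain from a split; size bound; $1$ in the strong case and $k$ otherwise |
| $p(C)$, $p(C,C')$ | marginals of one and two clusters |
| $F_g$, $\kappa(S)$ | sum of $g$ over a clustering; norm of the covariance operator |
| $G$, $J$ | effect of one cluster; interaction of two |
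| $U$, $H$ | weighted squared norms of $G$ and $J$ |
| $\Lambda_1$, $\Lambda_2$, $Q$ | quadratic forms for moves of one element |

## B Case Studies

**Center-based clustering.** Let $\mathrm{cost}(C)=\inf_{\mu}\sum_{x\in C}d(x,\mu)$, where $d\ge0$ is any finite loss and $\mu$ ranges over a fixed set. This includes the $K$-means and $K$-median costs, with the number of clusters left free. Two centers do at least as well as one, so the cost is superadditive. Hence $E(C)=\lambda e^{-\beta\,\mathrm{cost}(C)}$ is $\lambda$-repulsive. Theorem 1 applies for every $\beta\ge0$ once $\lambda\ge200\lceil2\log_2N\rceil^2$.

**Correlation clustering [4].** Let $E(C)=\lambda\exp\sum_{\{u,v\}\subseteq C}w_{uv}$, where $-\infty\le w_{uv}\le-w_0$ and $w_0\ge0$. A merge creates at least one new within-cluster pair, so (1) holds with $\theta=\lambda e^{w_0}$. Sets meeting in one element have no pair in common, so (2) holds too. Theorem 1 applies if $\lambda e^{w_0}\ge200\lceil2\log_2N\rceil$. The energy in [11] has $\lambda=1$, and it is covered when all affinities are at most $-\ln\ln N-7$.

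**Hard constraints.** Let $\mathcal K$ be a family that contains the singletons and is closed under taking subsets. Setting $E$ to zero outside $\mathcal K$ preserves (1) and (2). Cannot-link constraints and capacities can therefore be added to either model above. In particular, for every graph and every $\lambda\ge200\lceil2\log_2N\rceil$, we obtain an FPRAS for $\sum_{\mathcal C}\lambda^{|\mathcal C|}$, summed over partitions into independent sets.

## C Proof of Fact 1

The family forms at most $N^{cr}$ clusterings with $r$ clusters. The total number of clusterings with $r$ clusters is at most $r^N/r!\le e^NN^{N-r}$. Use the first bound when $r\le N/(c+1)$ and the second otherwise. The clusterings formed from the family then have total energy at most $N(e\theta)^NN^{cN/(c+1)}$. On the other hand, $Z(D)$ is at least the $N$th Bell number, which is $N^{(1-o(1))N}$. ∎

## D Proof of Fact 4

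The effect of $C'$ on $f^C$ is $G(C')+J(C,C')$. The left side of Fact 4 therefore equals
$$\sum_{(C,C')}|C|\,p(C,C')\big(G(C')+J(C,C')\big)^2.\tag{4}$$

Whenever $C'$ occurs, the sizes of the other clusters sum to $n-|C'|$. Hence, for fixed $C'$,
$$\sum_C|C|\,p(C,C')=(n-|C'|)\,p(C'),\tag{5}$$
$$\sum_C|C|\,p(C,C')\big(\mathbb E[f\mid C,C']-\mathbb E[f\mid C']\big)=0.$$
Put $\tilde G(C)=|C|G(C)$. The second identity says that
$$\sum_C|C|\,p(C,C')J(C,C')=-\sum_Cp(C,C')\tilde G(C).$$

Since $C\mapsto|C|$ is additive, $\mathbb EF_{\tilde G}=0$. Thus
$$\sum_{(C,C')}p(C,C')\tilde G(C)G(C')=\operatorname{Cov}(F_{\tilde G},F_G)-\langle\tilde G,G\rangle .$$
Expanding the square in (4) now gives
$$nU(f)+\langle\tilde G,G\rangle-2\operatorname{Cov}(F_{\tilde G},F_G)+H(f).$$
The second term is nonnegative. The covariance is at most $\kappa(S)\|\tilde G\|\|G\|\le k\,\kappa(S)U(f)$. ∎

## E Proof of Fact 5

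**Deleting one element.** Fix $x$ and omit it from subscripts. Let $\mathbb E'$ denote expectation over a clustering drawn from $P_{S-x}$, and let $q$ denote its marginals. Sums inside $\mathbb E'$ run over the clusters of that random clustering. Set $\psi(B)=0$ when $a(B)=0$. Define
$$z=\frac{Z(S-x)}{Z(S)},\qquad \alpha=\mathbb E'\sum_Ba(B),\qquad c(B,B')=\frac{\theta E((B\cup B')+x)}{E(B)E(B')}.$$

By (1), $c(B,B')\le\min\{a(B),a(B')\}$. Under (2), also $c(B,B')\le a(B)a(B')$. The definitions and (3) give
$$p(B,\{x\})=\theta z\,q(B),\qquad p(B+x)=z\,a(B)q(B),\qquad z(\theta+\alpha)=1,$$
$$p(B+x,B')=z\,a(B)q(B,B'),\qquad\theta\,p((B\cup B')+x)=z\,c(B,B')q(B,B').$$
Consequently $\Lambda_1=\sum_x\theta z\,\sigma_1$ and $\Lambda_2=\sum_xz\,\sigma_2$, where
$$\sigma_1=\mathbb E'\sum_B\min\{1,na(B)\}\psi(B)^2,$$
$$\sigma_2=\mathbb E'\sum_{\{B,B'\}}\min\{a(B),a(B')\}\big(\psi(B)-\psi(B')\big)^2.$$

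We will use the following inequality. Let $b$ be a function on clusters with values in $[0,1]$, let $m\in\mathbb R$, and put $\xi=\psi-m$. Then
$$\begin{aligned}\mathbb E'\sum_{(B,B')}b(B)b(B')\xi(B)^2\le{}&\mathbb E'\sum_{\{B,B'\}}b(B)b(B')\big(\psi(B)-\psi(B')\big)^2\\&+2\,\mathbb E'\sum b\xi^2+\Big(\mathbb E'\sum b\xi\Big)^2.\end{aligned}\tag{6}$$
Indeed, for each clustering the sum on the left is at most
$$\Big(\sum b\Big)\Big(\sum b\xi^2\Big)=\sum_{\{B,B'\}}b(B)b(B')\big(\xi(B)-\xi(B')\big)^2+\Big(\sum b\xi\Big)^2 .$$
The variance of $\sum b\xi$ is at most $2\,\mathbb E'\sum b^2\xi^2$, because $\kappa(S-x)\le2$. Since $b^2\le b$, (6) follows.

**Building a cluster in random order.** Choose a number $m_x$ for each $x$. Let $\phi_x=h(\{x\})+m_x$ and $u=h-\phi$, with $u(\emptyset)=0$. Then $u(B+x)-u(B)=\psi_x(B)-m_x$, where we set $\psi_x(\emptyset)=0$.

Insert the elements of a feasible cluster $C$ in uniformly random order. The probability that the predecessors of $x$ form exactly the set $B$ is $1/\big(|C|\binom{|C|-1}{|B|}\big)$. Telescoping and Cauchy–Schwarz give
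$$u(C)^2\le\sum_{x\in C}\ \sum_{B\subseteq C-x}\binom{|C|-1}{|B|}^{-1}\big(\psi_x(B)-m_x\big)^2 .$$

Multiply by $\theta p(C)$ and sum over $C$. Separate the terms with $B=\emptyset$, those with $B=C-x\ne\emptyset$, and the rest. In the last group, put $B'=(C-x)\setminus B$. We obtain $\theta\operatorname{dist}(h)^2\le\sum_xz\,Y$, where, with $m=m_x$,
$$Y=\theta(\theta+\alpha)m^2+\theta\,\mathbb E'\sum a(\psi-m)^2+X,$$
$$X=\mathbb E'\sum_{(B,B')}\frac{c(B,B')}{\binom{|B|+|B'|}{|B|}}\big(\psi(B)-m\big)^2 .$$
Each binomial coefficient in $X$ is at least $2$. It suffices to choose $m$ so that
$$Y\le\ell\,(4\theta\sigma_1+2\sigma_2).\tag{7}$$

**The strongly repulsive case.** Take $m=(\mathbb E'\sum a\psi)/(\theta+\alpha)$. Then $\mathbb E'\sum a\xi=\theta m$, and
$$(\theta+\alpha)m^2+\mathbb E'\sum a\xi^2+\theta m^2=\mathbb E'\sum a\psi^2\le\sigma_1 .$$
The first two terms of $Y$ therefore total at most $\theta\sigma_1$. Since $c(B,B')\le a(B)a(B')$, inequality (6) with $b=a$ gives
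$$X\le\tfrac12\Big(\sigma_2+2\,\mathbb E'\sum a\xi^2+\theta^2m^2\Big)\le\tfrac12(\sigma_2+\theta\sigma_1).$$
This proves (7) with $\ell=1$.

**The general case.** Take $m=0$, so that $Y\le\theta\sigma_1+X$. If $\alpha=0$, then $Y=0$, so assume $\alpha>0$. Write $X=\int_0^1X_t\,dt$, where $X_t$ has $\mathbf 1[t<c(B,B')]$ in place of $c(B,B')$. Let $L_t$ be $X_t$ without the factor $\psi(B)^2$.

For a given $C\ni x$ with $|C|\ge3$, the reciprocal binomial coefficients sum to $|C|-2$. Hence
$$\int_0^1L_t\,dt=\frac\theta z\sum_{C\ni x,\ |C|\ge3}(|C|-2)\,p(C)\le\theta(k-2)\alpha.\tag{8}$$

There are at most $n$ choices of $B'$ in a clustering, and $c(B,B')\le a(B)$. Thus $\int_0^{1/n}X_t\,dt\le\sigma_1/2$.

For $1/n\le t\le1$, define
$$b_t(B)=\tfrac12\big(\mathbf 1[t<a(B)]+a(B)\big),\qquad m_t=\frac{\mathbb E'\sum b_t\psi}{\mathbb E'\sum b_t}.$$
We have $b_t\le\min\{1,na\}$ and $\mathbb E'\sum b_t\ge\alpha/2$. Since $m_t$ is a weighted mean,
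$$m_t^2\le\frac{2\sigma_1}\alpha,\qquad\mathbb E'\sum b_t(\psi-m_t)^2\le\sigma_1,\qquad\mathbb E'\sum b_t(\psi-m_t)=0 .$$

If $t<c(B,B')$, then $b_t(B)b_t(B')\ge1/4$. Use $\psi^2\le2(\psi-m_t)^2+2m_t^2$, followed by (6) with $b_t$ and $m_t$:
$$X_t\le4\,\mathbb E'\sum_{\{B,B'\}}b_t(B)b_t(B')\big(\psi(B)-\psi(B')\big)^2+8\sigma_1+\frac{4\sigma_1}{\alpha}L_t .$$

For $a=a(B)$ and $a'=a(B')$,
$$\int_{1/n}^1b_t(B)b_t(B')\,dt\le\tfrac14\big(\min\{a,a'\}+3aa'\big)\le\min\{a,a'\}.$$
Integrating and applying (8), we find
$$Y\le\big(\theta+\tfrac{17}2+4\theta(k-2)\big)\sigma_1+4\sigma_2\le k\,(4\theta\sigma_1+2\sigma_2).$$
This is (7) with $\ell=k$. ∎

## F Proof of Fact 6

Each term of the first sum appears in $H(f)$, multiplied by $|B|\ge1$. By $(r-s)^2\le2r^2+2s^2$ and the symmetry of $J$, the second sum is at most
$$2\sum_x\sum_{(B,B')}p(B+x,B')\,J(B+x,B')^2 .$$
An ordered pair $(C,C')$ arises as $(B+x,B')$ for at most $|C|$ choices of $x$. ∎

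## G Proof of Theorem 2

We use induction on $n=|S|$, simultaneously for all energies satisfying the assumptions of Section 4. For $n\le1$ we have $\kappa(S)=0$. Let $n\ge2$.

**The value $2$ is impossible.** Suppose $\kappa(S)=2$. Let $g$ be a unit eigenvector of the covariance operator for this eigenvalue, and let $f=F_g$. Then $G=2g$ and $U(f)=4$. Since $G$ is orthogonal to the additive functions, $\operatorname{dist}(g)=1$.

For any set $W\subseteq S$, feasible or not, define
$$R(W)=\mathbb E_{P_{S\setminus W}}F_g-\mathbb E_{P_S}F_g .$$
Then $G(C)=g(C)+R(C)$, so $R=g$ on feasible clusters. Likewise,
$$J(C,C')=R(C\cup C')-g(C)-g(C').$$

Apply the definitions of Section 4.2 with $h=g$. The pairs $(B,B'+x)$ and $(B+x,B')$ have the same union. Therefore
$$\psi_x(B)=J(B,\{x\}),\qquad\psi_x(B)-\psi_x(B')=J(B,B'+x)-J(B+x,B').$$
Fact 6 gives $\Lambda_1(g)\le H(f)$ and $\Lambda_2(g)\le2H(f)$. Fact 5 applies by induction, and gives
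$$H(f)\ge\frac{\theta}{8\ell}=25k.$$

By Fact 4,
$$\sum_C|C|\,p(C)U(f^C)\ge4(n-4k)+25k>4n .$$
On the other hand, $f^C$ is $F_g$ plus a constant, and $\kappa(S\setminus C)\le2$ by induction. With (5), this gives
$$\sum_C|C|\,p(C)U(f^C)\le4\sum_{(C,C')}|C|\,p(C,C')g(C')^2\le4n,$$
a contradiction.

**Continuity.** For $0<s\le1$, let $E_s(C)=s^{|C|-1}E(C)$. Each $E_s$ satisfies the same assumptions and has the same feasible clusters. Its value $\kappa_s(S)$ is the largest eigenvalue of the matrix with entries
$$\frac{\operatorname{Cov}_s(\mathbf 1[C\in\mathcal C],\mathbf 1[C'\in\mathcal C])}{\sqrt{p_s(C)p_s(C')}} .$$
It is therefore continuous in $s$.

The diagonal entries are at most $1$. As $s\to0$, we have $Z_s(W)\to\theta^{|W|}$ for every $W$, so each off-diagonal covariance is $O(p_s(C)p_s(C'))$. If either cluster is a nonsingleton, its marginal tends to $0$, and so does the entry. If both are singletons, their marginals tend to $1$, and the entry again tends to $0$.

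Thus $\kappa_s(S)<2$ for small $s$. It never equals $2$, so $\kappa_1(S)<2$. ∎

## H Proof of Fact 7

**A lower bound on $H$.** Apply the definitions of Section 4.2 with $h=G$, so that $\operatorname{dist}(h)^2=U(f)$. We have
$$\psi_x(B)=J(B,\{x\})+e_x(B),$$
$$\psi_x(B)-\psi_x(B')=J(B,B'+x)-J(B+x,B')+e_x(B,B'),$$
where
$$e_x(B)=\mathbb E[f\mid B+x]-\mathbb E[f\mid B,\{x\}],$$
$$e_x(B,B')=\mathbb E[f\mid B+x,B']-\mathbb E[f\mid B,B'+x].$$

In each difference, the remaining clusters have the same law under both conditions. Also $p(B+x)\le p(B,\{x\})$. Jensen's inequality therefore gives
$$\sum_{x,B}p(B+x)e_x(B)^2+\sum_{x,\{B,B'\}}\omega_x(B,B')e_x(B,B')^2\le Q(f).$$

The weight of $(x,B)$ in $\Lambda_1$ is at most $n\theta\,p(B+x)$. Theorem 2 allows us to apply Fact 5. Together with Fact 6 and $(r+s)^2\le2r^2+2s^2$, it yields
$$\theta\,U(f)\le\ell\big(16H(f)+8n\theta\,Q(f)\big).$$
Substituting $\theta=200k\ell$ gives $H(f)\ge12.5k\,U(f)-100k\ell N\,Q(f)$. Fact 4, with $\kappa(S)\le2$, now gives
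$$(n+8.5k)\,U(f)\le\sum_C|C|\,p(C)U(f^C)+100k\ell N\,Q(f).\tag{9}$$

**Bounding $U$.** Each term of $p(C)Q(f^C)$ is a term of $Q(f)$ whose two clusterings both contain $C$. The clusters common to two clusterings have total size at most $n$. Hence
$$\sum_C|C|\,p(C)Q(f^C)\le n\,Q(f).\tag{10}$$

Put $\gamma=12\ell N$. We claim that $U(f)\le\gamma Q(f)$ for all $S$ and $f$. This is trivial for $S=\emptyset$. By induction and (10), the right side of (9) is at most
$$(n\gamma+100k\ell N)Q(f)\le(n+8.5k)\gamma\,Q(f),$$
which proves the claim.

**Bounding the variance.** Condition on the cluster containing $x$, and average over $x\in S$:
$$\operatorname{Var}f=\frac1n\sum_C|C|\,p(C)\big(\operatorname{Var}f^C+G(C)^2\big)\le\frac1n\sum_C|C|\,p(C)\operatorname{Var}f^C+\frac{k\gamma}nQ(f).$$
Induction and (10) give $\operatorname{Var}f\le k\gamma\,(1+\frac12+\dots+\frac1n)\,Q(f)$. ∎

## I Proof of Theorem 1

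We work on $S=D$. Feasible clusters may now be larger than $k$. Put $\tau=12k\ell N(1+\ln N)$.

**Large clusters.** Call a feasible clustering *good* if all its clusters have at most $k$ elements, and *bad* otherwise. Bad clusterings exist only when $k=\lceil2\log_2N\rceil$.

Setting $E(C)=0$ for $|C|>k$ preserves (1) and (2). Thus Fact 7 applies to $P_D$ conditioned on being good. Shift $f$ to have mean zero under this conditional law. Then
$$\mathbb E[f^2\mathbf 1_{\rm good}]\le\tau\,Q(f).\tag{11}$$

In each bad clustering $\mathcal C$, fix a cluster $C$ with $|C|>k$. Choose a nonempty proper subset $A\subset C$ uniformly. Let $\mathcal C^A$ be obtained by splitting $C$ into $A$ and $C\setminus A$.

By (1), $P_D(\mathcal C^A)\ge\theta P_D(\mathcal C)$. There are at least $2^k\ge N^2$ choices of $A$. A given clustering equals $\mathcal C^A$ for at most $N^2$ pairs $(\mathcal C,A)$, because two of its clusters determine the pair. Therefore
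$$\sum_{\mathcal C\ \rm bad}P_D(\mathcal C)\,\mathbb E_Af(\mathcal C^A)^2\le\frac1\theta\,\mathbb Ef^2\le\frac14\,\mathbb Ef^2.\tag{12}$$

Pass from $\mathcal C$ to $\mathcal C^A$ by moving the elements of $A$ into a new cluster, one at a time. The path has at most $N$ steps. By (1), every clustering on it has probability at least $P_D(\mathcal C)$. A directed step, together with the element $x$ that it moves, determines $\mathcal C$: the set $C$ is the union of the clusters containing $x$ before and after the step. Cauchy–Schwarz then gives
$$\sum_{\mathcal C\ \rm bad}P_D(\mathcal C)\,\mathbb E_A\big(f(\mathcal C)-f(\mathcal C^A)\big)^2\le2N\,Q(f).\tag{13}$$

Combining (11)–(13), we get $\mathbb Ef^2\le(\tau+4N)Q(f)+\frac12\mathbb Ef^2$. Hence
$$\operatorname{Var}f\le(2\tau+8N)Q(f)\le28\,k\ell N(1+\ln N)\,Q(f).\tag{14}$$

**The spectral gap.** The transition operator of the sampler is the average, over $x$, of conditional expectation given the clustering with $x$ deleted. It is reversible and positive semidefinite. Its Dirichlet form is $\frac1N\sum_x\mathbb E\operatorname{Var}_xf$, where $\operatorname{Var}_x$ is the corresponding conditional variance.

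Fix $x$ and a clustering of $D-x$. There are at most $N$ placements of $x$. Let them have conditional probabilities $\pi_i$ and values $f_i$, with mean $\bar f$. Then
$$\sum_{i<j}\min\{\pi_i,\pi_j\}(f_i-f_j)^2\le2N\sum_i\pi_i(f_i-\bar f)^2 .$$
So $Q(f)$ is at most $2N^2$ times the Dirichlet form. By (14), the spectral gap is at least $1/T$.

**The starting state.** By (1), the singleton clustering has the largest energy. Its probability is therefore at least $N^{-N}$. A reversible positive semidefinite chain with gap at least $1/T$, started at a state of stationary probability $\pi_0$, has total variation error at most $\frac12\pi_0^{-1/2}e^{-t/T}$ after $t$ steps [15]. The stated bound follows. ∎

## J Proof of Fact 2

We use the standard reduction from counting to sampling [13]. Write $D=\{x_1,\dots,x_N\}$ and $S_i=\{x_1,\dots,x_i\}$. The hypotheses of Theorem 1 pass to subsets with at least two elements, and smaller subsets are trivial.

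The probability that $x_i$ is a singleton under $P_{S_i}$ is
$$\rho_i=\frac{E(\{x_i\})Z(S_{i-1})}{Z(S_i)},\qquad\text{so}\qquad Z(D)=\prod_{i=1}^N\frac{E(\{x_i\})}{\rho_i}.$$
A new cluster is the heaviest of the at most $N$ placements of $x_i$. Thus $\rho_i\ge1/N$.

For each $i$, draw $O(N^4\varepsilon^{-2}\log(N/\delta))$ independent samples with total variation error at most $\varepsilon/(8N^2)$. By Hoeffding's inequality, with probability at least $1-\delta$, every empirical estimate of $\rho_i$ has relative error at most $\varepsilon/(4N)$. The resulting estimate of $Z(D)$ has relative error at most $\varepsilon$.

The marginal of $C$ is $E(C)Z(D\setminus C)/Z(D)$, so two such estimates, each with error $\varepsilon/3$, approximate it. All pairwise marginals are estimated by their frequencies in $O(\varepsilon^{-2}\log(N/\delta))$ samples with total variation error $\varepsilon/2$. ∎

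## K Proof of Fact 3

Partitioning a cubic graph into the fewest cliques is MAX SNP-hard [7]. By [3], there is a constant $\eta>0$ for which finding a partition within a factor $1+\eta$ of the optimum is NP-hard.

Given a graph of maximum degree three, let $E(C)=\theta$ if $C$ is a clique and $E(C)=0$ otherwise. This energy is strongly $\theta$-repulsive, and its feasible clusters have at most four elements.

A feasible clustering is determined by the least element in the cluster of each vertex, so there are at most $4^N$ of them. The optimum $r^*$ is at least $N/4$. With $\theta\le\theta_0=8^{-4/\eta}$, we get
$$P_D\big(|\mathcal C|>(1+\eta)r^*\big)\le4^N\theta^{\eta N/4}\le2^{-N}.$$
A sampler with error $1/4$ therefore finds a $(1+\eta)$-approximate partition with probability at least $1/2$. If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

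An FPRAS would give such a sampler. Given the remaining set $S$, its first element lies in at most eight feasible clusters $C\subseteq S$. Choose one with probability proportional to an estimate of $E(C)Z(S\setminus C)$, and continue on $S\setminus C$. Relative errors and failure probabilities that are sufficiently small multiples of $1/N$ keep the total variation error below $1/4$. ∎
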